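# Online Clustering of Rankings from Adversarial Duels

Claude

*Autonomous unpublished manuscript*

## Abstract

Predicting which of two items a user will prefer is a basic task in recommendation. If $u$ users share $m$ unknown rankings of $K$ items, the halving algorithm makes $O(mK\log K+u\log m)$ mistakes on every sequence of comparisons, but takes exponential time. The bounds that follow directly from known efficient algorithms are quadratic when $u=K$, even for $m=2$, and so show essentially no benefit from collaboration. We determine the correct exponent. Our deterministic polynomial-time algorithm, Clustering Of Rankings from Duels (CORD), makes $(u+K)^{1+o(1)}$ mistakes whenever $m=(u+K)^{o(1)}$, which matches a lower bound of $\Omega(u+K)$ up to the $o(1)$. It needs no margin, no separation between clusters and no assumption on the arriving users or items. It also tolerates corrupted answers. Finally, under a sparse noisy-parity assumption, we show that no efficient algorithm achieves a comparable regret bound.

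## 1 Introduction

In online preference prediction, a user and two items arrive in each round. The learner guesses which item the user prefers and then sees the answer. For one user with a fixed ranking of $K$ items, $O(K\log K)$ mistakes are achievable in polynomial time (Goldman, Rivest and Schapire, 1993).

With many users, one hopes to pay for each distinct ranking only once. Goldman et al. also studied this kind of sharing, for binary matrices with few distinct rows. They treated the two structures separately, and later efficient algorithms likewise exploit only one of them:

- Learning each user's ranking separately costs $O(uK\log K)$ mistakes.
- Treating each item pair as a matrix column costs $O(m(u+K^2))$ mistakes (Herbster, Pasteris and Pontil, 2016; Liu et al., 2020).

Kernel versions of the second approach (Herbster, Pasteris and Tse, 2020) pay for the squared norm of a separating vector. We show that this is $\Omega(K^{5/3})$ for every fixed kernel. *Can an efficient learner exploit both structures and make almost linearly many mistakes?* We do not know of this question being posed in exactly this form. It is an online instance of the problem of finding efficient collaborative learners for concrete hypothesis classes, raised by Deng and Qiao (2024).

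Our setting is inspired by the clustering of dueling bandits of Wang et al. (2025). Their idea is to treat a duel as a measurement of a feature difference, form an estimate for each user, and pool the users whose estimates agree. Their analysis assumes given features that are well spread, and clusters that are well separated. Arbitrary rankings offer neither. For example, if each item beats the items just below it as often as it loses to those just above it, the feature differences almost cancel.

CORD also pools users but constructs its features online (Sec. 3). Each item collects *anchors*, which are other items reached through short chains of past mistakes, and a duel is represented relative to the anchors that its two items share. The learner cannot tell which chains stay within one cluster. It does not need to: the contribution of every anchor has the correct sign, and chains that happen to stay within one cluster provide a margin.

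We prove that CORD makes $(u+K)^{1+o(1)}$ mistakes, derive consequences for dueling bandits and collaborative PAC learning, and establish two limits on other approaches (Sec. 4).

## 2 Problem Setting

We write $[n]=\{1,\dots,n\}$. For nonnegative vectors, $|\mu|$ is the sum of the coordinates. The operations $\wedge$, $\vee$ and $(\cdot)_+$ are the coordinatewise minimum, maximum and positive part.

**Clustering Structure.** The users $[u]$ are partitioned into unknown, possibly empty clusters $C_1,\dots,C_m$, and $j(i)$ is the cluster of user $i$. Cluster $j$ has an unknown ranking of $K\ge2$ items, given by a bijection $\pi_j:[K]\to[K]$. Higher values are preferred.

**Preference Feedback.** In round $t\in[T]$, an adversary presents a user $i_t$ and distinct items $a_t,b_t$. The learner predicts $\hat y_t\in\{\pm1\}$ and then observes $y_t\in\{\pm1\}$. The round is *corrupted* if
$$y_t\ne\operatorname{sign}\big(\pi_{j(i_t)}(a_t)-\pi_{j(i_t)}(b_t)\big).$$
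Let $\alpha$ be the number of corrupted rounds, and let $M_T$ be the number of rounds with $\hat y_t\ne y_t$. The learner knows $u,K,m,T$, but not $\alpha$. The adversary may be adaptive.

**Remark 1.** For $m\ge2$, every deterministic learner can be forced to make $\max\{u,K-1\}$ mistakes with $\alpha=0$. The adversary either asks all users about one pair, or asks one user about the edges of a spanning tree. In both cases every sequence of answers is consistent with the model. Random answers force half as many expected mistakes on a randomized learner.

## 3 Algorithm

Let $L=\lceil\log_2(2KT)\rceil$. CORD takes an integer depth $1\le h\le L$ and uses the parameters
$$\lambda=\lfloor K^{1/h}\rfloor+1,\qquad D=8hmL\lambda,\qquad Q=8hmL^2,\qquad \Delta=DL=Q\lambda,$$
$$\gamma=\frac1{16h^2LQ^{h-1}},\qquad \eta=\frac{\gamma}{8\lceil\sqrt m\rceil}.$$

> **Algorithm 1: Clustering Of Rankings from Duels (CORD)**
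>
> 1. Set $A=0$. For each item $a$, set $d_a=0$, $\mu_a^0=e_a\in\mathbb R^K$ and $\mu_a^1=\dots=\mu_a^h=0$.
> 2. In each round, receive $(i_t,a_t,b_t)$ and form $x_t$ by (1).
> 3. Compute $\langle z_{i_t},e^Ax_t\rangle$ to additive error at most $1$. Predict the sign of the result, with $\operatorname{sign}(0)=1$.
> 4. Observe $y_t$. If the prediction was correct, go to the next round.
> 5. Update $A$ by (2).
> 6. Increment $d_{a_t}$ and $d_{b_t}$, and update the profiles by (3).

**Representing a Duel by Its Shared Anchors (Line 2).** The *profile* $\mu_a^r\in[0,1]^K$ holds the weights of the anchors of $a$ at depth $r$. Let $\mathcal H$ be the Hilbert space of functions on $[K]\times\{0,\dots,h-1\}\times[K]\times(0,1]$ with inner product
$$\langle f,g\rangle=\frac1{4h}\sum_{a,r,w}\Delta^{-r}\int_0^1f(a,r,w,v)\,g(a,r,w,v)\,dv.$$
Using the current profiles, define
$$\omega_t^r=(\mu_{a_t}^r\wedge\mu_{b_t}^{r+1})\vee(\mu_{b_t}^r\wedge\mu_{a_t}^{r+1}),$$
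$$x_t(a,r,w,v)=\big(\mathbf 1[a=a_t]-\mathbf 1[a=b_t]\big)\,\mathbf 1[v\le\omega_t^r(w)].\tag{1}$$
Thus $x_t$ contains a weighted copy of $e_{a_t}-e_{b_t}$ for each shared anchor.

**Pooling Users Whose Estimates Agree (Lines 3 and 5).** Let $z_1,\dots,z_u$ be the standard basis of $\mathbb R^u$. The operator $A$ acts on $\mathbb R^u\oplus\mathcal H$. After a mistake, with $z=z_{i_t}$ and $x=x_t$,
$$A\leftarrow A+\eta y_t(zx^\top+xz^\top)-2\eta^2(zz^\top+xx^\top).\tag{2}$$
To interpret this, let $g_i$ be the sum of $y_tx_t$ over the mistakes on user $i$. This is that user's individual estimate. The power series of the score starts with $\eta\langle g_i,x\rangle$, and its cubic term includes $\frac{\eta^3}6\sum_l\langle g_i,g_l\rangle\langle g_l,x\rangle$. Data are therefore pooled along a user graph with edge weights $\langle g_i,g_l\rangle$. These weights play a role similar to the edge deletions of Wang et al.

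**Exchanging Anchors (Line 6).** After a mistake, for both orderings $(a,b)$ of $\{a_t,b_t\}$ and all $0\le r<h$,
$$\mu_b^{r+1}\leftarrow\mu_b^{r+1}+q_b\,(\mu_a^r-\mu_b^{r+1})_+,\qquad q_b=\min\{1,D/d_b\}.\tag{3}$$
All right-hand sides use the profiles from the start of the round.

## 4 Theoretical Analysis

### 4.1 Mistake Bound of CORD

**Theorem 4.1.** *CORD is deterministic and runs in time polynomial in $u,K,m,T$. On every sequence,*
$$M_T\le2^{10}h^3LQ^{2h-1}\big(u+2QK^{1+1/h}\big)+2^7h^2LQ^{h-1}\alpha.\tag{4}$$
*For $h=\big\lceil\sqrt{\ln K/\ln(mL)}\,\big\rceil$, this gives*
$$M_T\le(mL)^{O(1)}\exp\Big(O\big(\sqrt{\ln K\,\ln(mL)}\big)\Big)\,(u+K+\alpha).\tag{5}$$

The proof is in Appendix A. For fixed $h$, the bound is
$$\widetilde O\big(m^{2h-1}u+m^{2h}K^{1+1/h}+m^{h-1}\alpha\big).$$
The three terms pay for the users, the shared rankings and the corruptions. For constant $m$ and $h$, each user costs only polylogarithmically many mistakes.

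When $\alpha=0$, the horizon can be removed. Store each triple on which a mistake was made and answer it from memory thereafter, so that there are at most $uK^2$ mistakes. CORD changes state only on mistakes, so we may delete all other rounds and use $T=uK^2$. Let $\overline M$ be the resulting value of (4), with $h$ as in (5). Then
$$\overline M=(u+K)^{1+o(1)}\qquad\text{whenever } m=(u+K)^{o(1)}.$$
By Remark 1, this exponent is optimal even among computationally unbounded learners.

### 4.2 Dueling Bandits and Collaborative Learning

**Corollary 4.2.** *Suppose $\alpha=0$. The following are achievable in polynomial time.*

*(a) In each round a user arrives with an arbitrary set of between $2$ and $S$ items, and the learner chooses the duel. Over any horizon, the expected number of rounds in which the duel omits the user's favorite available item is at most $S\overline M$.*

*(b) Each user has an arbitrary distribution over item pairs. Using at most $(\overline M+u)\lceil\varepsilon^{-1}\ln((\overline M+u)/\delta)\rceil$ samples in total, the learner outputs predictors that, with probability at least $1-\delta$, have error at most $\varepsilon$ for every user.*

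The proof is in Appendix B. Part (a) bounds weak regret, which is a different criterion from the two-arm regret of Wang et al. Part (b) is in the realizable model of Deng and Qiao. Their efficient learners require either identical marginals or a class in which every inconsistency is witnessed by two examples. Neither holds here, since an inconsistency among comparisons may be a long cycle.

### 4.3 Limits of Fixed Features and of Regret Bounds

A norm-based analysis with features fixed in advance cannot give Theorem 4.1.

**Proposition 4.3.** *Let $\psi$ map ordered item pairs into the unit ball of a Hilbert space. Suppose that for every ranking $\pi$ there is $\theta$ with $\|\theta\|\le R$ and $\operatorname{sign}(\pi(a)-\pi(b))\langle\theta,\psi(a,b)\rangle\ge1$ for all $a\ne b$. Then $R^2=\Omega(K^{5/3})$.*

The proof is in Appendix C. We next ask whether the coefficient of $\alpha$ in (4) could be $1$.

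Fix an odd prime $p$. A *sample* consists of uniformly random distinct indices $v_1,v_2,v_3\in[N]$, independent uniform $c_1,c_2,c_3\in\mathbb F_p^*$, and a value $b\in\mathbb F_p$. In the *null* case, $b$ is uniform. In the *planted* case, all samples share a uniform secret $s\in\mathbb F_p^N$. The value is then $b=\sum_lc_ls_{v_l}$ with probability $1-\epsilon$, and uniform otherwise.

**Assumption 4.4 (Sparse noisy parity).** *For all constants $\epsilon,\delta>0$, every randomized polynomial-time test that receives $O(N^{3/2-\delta})$ samples distinguishes the two cases with advantage $o(1)$.*

The binary version goes back to Alekhnovich (2003); see also Conjecture 1.5 of Feldman, Perkins and Vempala (2015). Versions over larger fields are used by Dao et al. (2023).

**Theorem 4.5.** *Let $m=p-1$, $0<\delta<1/2$ and $0<\rho<p^2/(3p-2)$. Under Assumption 4.4, no randomized polynomial-time learner guarantees $\mathbb E M_T\le\rho\alpha+o(T)$ on all sequences of length $T=\lceil(u+K)^{3/2-\delta}\rceil$, as $u+K\to\infty$.*

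The proof is in Appendix D. An efficient learner with an almost linear additive term must therefore pay more than $m/3$ per corruption. For $m=2$ the threshold is $9/7$, so regret $o(T)$ is impossible at this horizon. Exponential weights over all clusterings and rankings does achieve regret $o(T)$ there.

## 5 Related Work

### 5.1 Clustering of Users

Gentile, Li and Zappella (2014) introduced graph-based clustering of bandits. Li et al. (2025) weakened its assumptions on the contexts, and Wang et al. (2025) extended it to duels. Wu et al. (2015) cluster users from sampled Bradley–Terry comparisons, and Park et al. (2015) fit low-rank utilities to sampled comparisons. These results cover stochastic answers but rely on random or randomly perturbed queries.

The closest adversarial results concern matrices with few distinct rows (Goldman et al., 1993; Goldman and Warmuth, 1995; Herbster et al., 2016, 2020; Liu et al., 2020). They do not exploit transitivity.

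### 5.2 Online Ranking and Matrix Prediction

Hazan, Kale and Shalev-Shwartz (2012) give efficient, nearly optimal regret bounds for a single ranking and, separately, for collaborative filtering. Theorem 4.5 shows, conditionally, that these two guarantees cannot be combined. Alon, Moran and Moran (2026) study proper learning of one ranking from counterexamples.

Our pooling step is a form of matrix exponentiated gradient (Tsuda, Rätsch and Warmuth, 2005). Its variance-corrected potential appears in Foster, Rakhlin and Sridharan (2018), and we claim no novelty for Lemma A.4. Our charging argument is inspired by ball growing in sparse covers and streaming spanners (Awerbuch and Peleg, 1990; Elkin, 2011). The new ingredient is the anchor representation, which obtains a margin for all hidden clusters at once.

Our hardness proof follows the approach of Daniely, Linial and Shalev-Shwartz (2013) and Barak and Moitra (2016). Turning a cyclic shift into an order is a familiar device for ordering constraints (Guruswami et al., 2011).

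## 6 Conclusion

For a subpolynomial number of clusters, rankings shared by many users can be learned from adversarial duels in polynomial time with an almost linear number of mistakes. This determines the exponent, but a subpolynomial gap to the halving bound remains. We do not know whether $\operatorname{poly}(m,\log(uK))\,(u+K)$ mistakes are efficiently achievable.

## Appendix A: Proof of Theorem 4.1

Fix a run. Let $\mathcal M$ be its set of mistake rounds, and assume $M=|\mathcal M|\ge1$. Bars on $\mu$ and $d$ denote final values. We first bound the size of the profiles.

**Lemma A.1.** *Profiles are coordinatewise nondecreasing in time and lie in $[0,1]^K$. Moreover, $|\mu_a^r|\le\Delta^r$, $|\omega_t^r|\le2\Delta^r$ and $\|x_t\|\le1$.*

*Proof.* Update (3) can be written as
$$\mu_b^{r+1}\leftarrow(1-q_b)\mu_b^{r+1}+q_b(\mu_a^r\vee\mu_b^{r+1}),\tag{6}$$
which proves the first claim.

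The step sizes of any item sum to at most $D(1+\ln T)\le\Delta$. Each update adds at most $q_b|\mu_a^r|$ to $|\mu_b^{r+1}|$. Induction on $r$, starting from $|\mu_a^0|=1$, gives $|\mu_a^r|\le\Delta^r$.

It follows that $|\omega_t^r|\le|\mu_{a_t}^r|+|\mu_{b_t}^r|\le2\Delta^r$, and hence $\|x_t\|^2=\frac2{4h}\sum_r\Delta^{-r}|\omega_t^r|\le1$. ∎

We next isolate the useful anchors. Give $t\in\mathcal M$ the *color* $c=(j,s)$, where $j=j(i_t)$ and
$$2^s\le|\pi_j(a_t)-\pi_j(b_t)|<2^{s+1}.$$
There are at most $mL$ colors, and a round's color does not depend on whether it is corrupted.

For the analysis only, define *shadow profiles* $\nu_a^{c,r}$. They have the same initial values as $\mu_a^r$. They follow (3) with the algorithm's step sizes, but only on mistakes of color $c$. For $c=(j,s)$, at all times,
$$\nu_a^{c,r}\le\mu_a^r,\qquad\text{and}\qquad\nu_a^{c,r}(w)>0\ \Longrightarrow\ |\pi_j(a)-\pi_j(w)|\le r2^{s+1}.\tag{7}$$
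The first property follows by induction on time, because (6) is monotone in both profiles and the skipped updates only increase $\mu$. The second follows by induction on $r$, because each transfer of an anchor crosses a rank distance below $2^{s+1}$.

The *$c$-level* of an item $a$ is the smallest $r\in\{0,\dots,h-1\}$ with $|\nu_a^{c,r+1}|<\lambda^{r+1}$. It exists because $|\nu_a^{c,h}|\le K<\lambda^h$.

Consider a mistake of color $c$, just before its update. Name its two items $a,b$ so that $b$ has the smaller $c$-level, breaking ties arbitrarily, and call that level $r$. Then
$$|\nu_a^{c,r}|\ge\lambda^r,\qquad|\nu_b^{c,r+1}|<\lambda^{r+1}.\tag{8}$$
Call the mistake *anchored* if $|\nu_a^{c,r}\wedge\nu_b^{c,r+1}|\ge\lambda^r/2$.

**Lemma A.2.** *At least $(M-DK)/2$ mistakes are anchored.*

*Proof.* Charge each unanchored mistake to its triple $(b,c,r)$. By (8), its update increases $|\nu_b^{c,r+1}|$ by
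$$q_b\big(|\nu_a^{c,r}|-|\nu_a^{c,r}\wedge\nu_b^{c,r+1}|\big)\ge\frac{\lambda^r}{2(1+\bar d_b/D)}.$$
This mass never decreases, and by (8) it is below $\lambda^{r+1}$ before every charge. The number of charges to $(b,c,r)$ is therefore at most
$$1+2\lambda(1+\bar d_b/D)\le3\lambda+2\lambda\bar d_b/D.$$
Since $\sum_b\bar d_b=2M$, the total number of charges is at most
$$hmL\big(3\lambda K+4\lambda M/D\big)=\tfrac38DK+\tfrac12M.\qquad∎$$

The following lemma converts anchors into a margin. Its vectors are chosen in hindsight.

**Lemma A.3.** *There are $\theta_1,\dots,\theta_m\in\mathcal H$ with $\|\theta_j\|^2\le\Delta K/2$ and $|\langle\theta_j,x_t\rangle|\le1$ for all $j,t$, such that*
$$\Gamma:=\sum_{t\in\mathcal M}y_t\langle\theta_{j(i_t)},x_t\rangle\ge\frac\gamma2(M-DK)-2\alpha.$$

*Proof.* Let $\varphi(\tau)=\operatorname{sign}(\tau)\ln(1+|\tau|)/L$. This function is increasing, has derivative $1/(L(1+|\tau|))$, and is bounded in absolute value by $1$ on $[1-K,K-1]$. Define
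$$\theta_j(a,r,w,v)=\varphi\big(\pi_j(a)-\pi_j(w)\big)\,\mathbf 1\big[v\le(\bar\mu_a^r\vee\bar\mu_a^{r+1})(w)\big].$$
Lemma A.1 gives $\|\theta_j\|^2\le K(1+\Delta)/4\le\Delta K/2$.

For both $a=a_t$ and $a=b_t$, we have $\omega_t^r\le\bar\mu_a^r\vee\bar\mu_a^{r+1}$. The indicator in $\theta_j$ thus equals $1$ on the support of $x_t$, so
$$\langle\theta_j,x_t\rangle=\frac1{4h}\sum_{r,w}\Delta^{-r}\omega_t^r(w)\Big[\varphi\big(\pi_j(a_t)-\pi_j(w)\big)-\varphi\big(\pi_j(b_t)-\pi_j(w)\big)\Big].\tag{9}$$
Each bracket has absolute value at most $2$, so Lemma A.1 gives $|\langle\theta_j,x_t\rangle|\le1$. Each bracket also has the sign of $\pi_j(a_t)-\pi_j(b_t)$. Hence the terms of (9) do not cancel.

Now let $t$ be anchored, with color $c=(j,s)$ and with $a,b,r$ as in (8). Let $w$ satisfy $\nu_a^{c,r}(w)>0$. The two arguments of $\varphi$ in its bracket differ by an integer between $2^s$ and $2^{s+1}-1$. By (7), every $\tau$ between them satisfies
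$$1+|\tau|\le(r+1)2^{s+1}\le h2^{s+1}.$$
The bracket therefore has absolute value at least $1/(2hL)$.

By (7) we also have $\omega_t^r\ge\nu_a^{c,r}\wedge\nu_b^{c,r+1}$, so these anchors have total weight at least $\lambda^r/2$ in $\omega_t^r$. Thus
$$|\langle\theta_j,x_t\rangle|\ge\frac1{4h}\cdot\frac{\lambda^r}{2\Delta^r}\cdot\frac1{2hL}=\frac1{16h^2LQ^r}\ge\gamma.$$

The summand of $\Gamma$ equals $|\langle\theta_{j(i_t)},x_t\rangle|$ in an uncorrupted round, and is at most $2$ smaller in a corrupted round. Lemma A.2 completes the proof. ∎

The prediction rule gives an opposing bound on $\Gamma$.

**Lemma A.4.** *For the vectors of Lemma A.3,*
$$\Gamma\le\frac\gamma4M+\frac{8mL}\gamma\Big(u+\frac{\Delta K}2\Big).$$

*Proof.* Let $V$ be the span of $z_{i_t}$ and $x_t$ over $t\in\mathcal M$. Then $\dim V\le2M$. At all times $A$ preserves $V$ and vanishes on $V^\perp$. All traces below are taken on $V$.

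Consider an increment $Z$ in (2). Drop the index $t$ and put $\xi=\|x\|\le1$. If $\xi>0$, then in the orthonormal pair $(z,x/\xi)$,
$$Z=\begin{pmatrix}-2\eta^2&y\eta\xi\\y\eta\xi&-2\eta^2\xi^2\end{pmatrix}.$$
The diagonal entries of $Z+Z^2$ are
$$\eta^2(-2+4\eta^2+\xi^2)\qquad\text{and}\qquad\eta^2\xi^2(-1+4\eta^2\xi^2).$$
Both are nonpositive, since $\eta\le1/2$. The off-diagonal entry is $y\eta\xi\beta$, where $\beta=1-2\eta^2(1+\xi^2)\in[0,1]$. As $\|Z\|\le1$,
$$e^Z\preceq I+Z+Z^2\preceq I+y\eta\beta(zx^\top+xz^\top).$$
The resulting bound on $e^Z$ also holds for $\xi=0$, because then $Z\preceq0$.

The Golden–Thompson inequality states that $\operatorname{tr}e^{A+Z}\le\operatorname{tr}(e^Ae^Z)$ for symmetric matrices. It yields
$$\operatorname{tr}e^{A+Z}\le\operatorname{tr}e^A+2\eta\beta\,y\langle z,e^Ax\rangle.$$
On a mistake, Line 3 implies $y\langle z,e^Ax\rangle\le1$, so the trace grows by at most $1$. The final trace is therefore at most $3M$, and the final operator satisfies $A\preceq\ln(3M)I\preceq LI$.

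Apply this to the vectors $f_j=\sqrt m\sum_{i\in C_j}z_i+\theta_j$ and sum over $j$. Using $|\langle\theta_j,x_t\rangle|\le1$,
$$2\eta\sqrt m\,\Gamma-4\eta^2mM\le\sum_j\langle f_j,Af_j\rangle\le mL\Big(u+\frac{\Delta K}2\Big).$$
Divide by $2\eta\sqrt m$, which lies in $[\gamma/8,\gamma/4]$. ∎

We can now finish the proof of Theorem 4.1. Lemmas A.3 and A.4 give
$$M\le2DK+\frac{32mL}{\gamma^2}\Big(u+\frac{\Delta K}2\Big)+\frac{8\alpha}\gamma\le\frac{32mL}{\gamma^2}(u+\Delta K)+\frac{8\alpha}\gamma.$$
Substituting $\gamma$ and using $\Delta\le2QK^{1/h}$ proves (4).

For (5), put $E=\sqrt{\ln K\ln(mL)}$. The chosen depth satisfies $h\le L$, so $Q\le8mL^3\le(mL)^6$. Hence $Q^{2h}\le(mL)^{12}e^{12E}$ and $K^{1/h}\le e^E$, which gives (5).

It remains to bound the running time. Each mistake multiplies a common denominator of all profiles by at most $T^2$, so their entries have polynomial bit length. Inner products can be computed exactly from
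$$\langle x_t,x_{t'}\rangle=\frac{\langle e_{a_t}-e_{b_t},\,e_{a_{t'}}-e_{b_{t'}}\rangle}{4h}\sum_r\Delta^{-r}|\omega_t^r\wedge\omega_{t'}^r|.$$
Write $A=WBW^\top$, where the columns of $W$ are the stored user and feature vectors and $B$ is the rational block-diagonal matrix given by (2). For $n\ge1$,
$$\langle z,A^nx\rangle=(W^\top z)^\top B\,(W^\top WB)^{n-1}W^\top x.$$
This involves only rational matrices of order at most $2T$. Since $\|A\|\le T$, truncating the exponential series at degree $6T$ leaves an error of at most $\sum_{n>6T}(e/6)^n<1$. ∎

## Appendix B: Proof of Corollary 4.2

**(a)** Evaluate the current predictor on all available pairs $a<b$, without updating it. This gives a tournament.

- If some item beats all the others, duel it against a uniformly random other item. If it is the user's favorite, the round has no loss. Otherwise the opponent is the favorite with probability at least $1/S$, and the prediction is then wrong.
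- If there is no such item, the tournament is not transitive and contains a directed triangle. Choose a uniformly random side. The prediction is wrong with probability at least $1/3\ge1/S$.

Feed the chosen pair, in increasing order, to the predictor. In both cases the conditional probability of a loss is at most $S$ times that of a mistake. There are at most $\overline M$ mistakes on every run, which proves the claim.

**(b)** We use the standard conversion of Angluin (1988). Let $n_0=\lceil\varepsilon^{-1}\ln((\overline M+u)/\delta)\rceil$. Process the users in turn, keeping the learner's state. For each user, feed fresh samples until $n_0$ consecutive predictions are correct, and output the current predictor for that user.

Each test of a predictor uses at most $n_0$ samples and ends with either a mistake or a completed user. Hence there are at most $\overline M+u$ tests. A predictor with error above $\varepsilon$ passes with conditional probability at most $e^{-\varepsilon n_0}\le\delta/(\overline M+u)$. A union bound completes the proof. ∎

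## Appendix C: Proof of Proposition 4.3

Replacing $\psi(a,b)$ by $(\psi(a,b)-\psi(b,a))/2$, we may assume that $\psi$ is antisymmetric. Let $\sigma$ be a uniformly random bijection from ranks to items, and put $\Psi_{ab}=\psi(\sigma(a),\sigma(b))$ for ranks $a>b$.

By exchangeability and antisymmetry, disjoint pairs have expected inner product zero. For the same reason, there are numbers $\beta_0,\beta_1\in[-1,1]$ such that
$$\mathbb E\langle\Psi_{ab},\Psi_{cd}\rangle=(\beta_0-2\beta_1)\mathbf 1[(a,b)=(c,d)]+\beta_1\langle e_a-e_b,e_c-e_d\rangle.$$
For weights $w_{ab}\ge0$, the margin assumption gives $\sum w_{ab}\le R\|\sum w_{ab}\Psi_{ab}\|$ for every $\sigma$. Squaring and averaging,
$$\Big(\sum w_{ab}\Big)^2\le R^2\Big(3\sum w_{ab}^2+\Big\|\sum w_{ab}(e_a-e_b)\Big\|^2\Big).\tag{10}$$

Take $K\ge64$ and $s=\lfloor K^{2/3}\rfloor\le K/4$. Let $g(b)=(1-|4b/K-2|)_+$, which is $4/K$-Lipschitz and supported on $[K/4,3K/4]$. Put $w_{ab}=g(b)\mathbf 1[0<a-b\le s]$. Then $\sum w_{ab}=\Theta(Ks)$ and $\sum w_{ab}^2\le Ks$.

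Coordinate $a$ of $\sum w_{ab}(e_a-e_b)$ equals $\sum_{l=1}^s(g(a-l)-g(a))$, which has absolute value at most $4s^2/K$. The squared norm in (10) is therefore at most $16s^4/K\le16Ks$. It follows that $R^2=\Omega(Ks)=\Omega(K^{5/3})$. ∎

## Appendix D: Proof of Theorem 4.5

Let the users be the pairs $(v,c)\in[N]\times\mathbb F_p^*$, and let the items be the triples $(v,c,\sigma)\in[N]\times\mathbb F_p^*\times\mathbb F_p$. Then $u+K=\Theta(N)$.

Convert each of $T$ samples into one round. Draw $\sigma\in\mathbb F_p$ uniformly and set
$$\text{user}=(v_1,c_1),\qquad\text{winner}=(v_2,-c_2,\sigma+b),\qquad\text{loser}=(v_3,c_3,\sigma).$$
Present the two items in random order, with label $+1$ exactly when the winner comes first.

**Null case.** Given the user, the winner and loser are exchangeable. The label is therefore a fair coin, independent of the query and the past, and $\mathbb E M_T=T/2$.

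**Planted case.** Put $\ell(v,c,\sigma)=cs_v+\sigma$. For each $\chi\in\mathbb F_p^*$, rank the items by the representative of $\chi^{-1}\ell$ in $\{0,\dots,p-1\}$. Break ties lexicographically, starting with $v$. Give user $(v,c)$ the ranking indexed by $cs_v$ if this is nonzero, and the ranking indexed by $1$ otherwise. This uses $m=p-1$ rankings.

In a noiseless sample,
$$\ell(\text{winner})-\ell(\text{loser})=c_1s_{v_1}=:\chi.$$
Here $\chi$ and $\ell(\text{loser})$ are independent and uniform on $\mathbb F_p$.

- If $\chi\ne0$, the round is corrupted exactly when $\chi^{-1}\ell(\text{loser})=p-1$. This has probability $1/p$.
- If $\chi=0$, the round is corrupted exactly when $v_2<v_3$. This has probability $1/2$.

Consequently,
$$\frac{\mathbb E\alpha}T\le\epsilon+\frac{p-1}{p^2}+\frac1{2p}=\epsilon+\frac{3p-2}{2p^2}.$$

Suppose a learner had the stated guarantee. Since $\rho<p^2/(3p-2)$, a sufficiently small constant $\epsilon$ gives $\mathbb E M_T/T\le1/2-\Omega(1)$ in the planted case. Run the learner and report whether it erred in a uniformly random round. This polynomial-time test has constant advantage with $O(N^{3/2-\delta})$ samples, contradicting Assumption 4.4. ∎
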